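\documentclass{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\newtheorem{defn}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]

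\begin{document}

\begin{frontmatter}
\title{Density propagation characterizes input-to-state stabilizability for a class of control-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The density propagation inequality is known as a sufficient condition for stability properties that hold for almost every initial state. We show that, with a large enough rate and a small gradient term, it is necessary and sufficient for the existence of a controller that works for every initial state. We treat control-affine systems in which the disturbance either enters affinely or does not multiply the control. For them, input-to-state stabilizability by an arbitrary causal controller with locally bounded controls is equivalent to the solvability of convex inequalities in smooth unknowns, one set for each annulus. No stability margin is lost, and the same margin is attained in a weak almost global sense by a static feedback that is smooth away from the origin. If a Lyapunov function is known to decrease only on separated shells, as under regional small-gain conditions, we determine exactly when smooth feedback can fill the gaps at every rate.
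\end{abstract}
\end{frontmatter}

\section{Introduction}

Making a system $\dot x=f(x,u,d)$ input-to-state stable (ISS) \cite{Sontag89} is a game between the control $u$ and the disturbance $d$. The usual certificate that the control wins is a control-Lyapunov function. It has two drawbacks. The search for such a function is not a convex problem. Moreover, for a control-affine system a smooth one produces a stabilizer that is continuous away from the origin \cite{Artstein}, and many controllable systems have none \cite{Brockett}. The general theory therefore uses nonsmooth functions and discontinuous feedback \cite{CLSS,MRS}.

A different certificate, due to Rantzer \cite{Rantzer} and Angeli \cite{Angeli}, is a density $\rho>0$ that satisfies the density propagation inequality
\begin{equation}\label{eq:dpi0}
|x|\geq\gamma(|d|)\quad\Rightarrow\quad \dv\big(\rho\, f(\cdot,k(\cdot),d)\big)(x)>0,
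\end{equation}
where $u=k(x)$ is the feedback. If $f$ is affine in $u$, then \eqref{eq:dpi0} is linear in $(\rho,\rho k)$ \cite{Rantzer,PPR}. Feketa, Stein Shiromoto and Dashkovskiy \cite{FSD}, extending \cite{SAP}, impose this inequality on an interconnection in the gaps where a small-gain condition fails, with the aim of obtaining almost ISS. The densities are assumed to exist. The conclusion also excludes a null set of initial states that depends on the input, so it says nothing about a disturbance that reacts to the state.

This raises two questions. When can feedback enforce the density propagation inequality in a gap? Can the inequality certify anything for \emph{all} initial states? We show that the two questions have a common answer once the right-hand side of \eqref{eq:dpi0} is replaced by $\eta|\nabla\rho|+\lambda\rho$, with $\eta$ small and the rate $\lambda$ large. Our results hold for $\mathcal C^1$ systems that are affine in $u$, and in which $d$ either enters affinely or does not multiply $u$.
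\begin{itemize}
\item Consider a bounded domain, with compact convex control and disturbance sets. Every state of a compact set can be steered to a target against all disturbances if and only if the strengthened inequality has a compactly supported solution that is positive on this set, for some $\eta$ and an explicit rate $\lambda_*(\eta)$ (Theorem~\ref{thm:main}). So this two-player game has an exact convex formulation.
\item ISS can be achieved by some causal controller with locally bounded controls if and only if the inequality is solvable on every annulus. The two problems admit exactly the same stability margins (Theorem~\ref{thm:iss}).
\item Each such margin is attained, in a weak almost global sense, by a static feedback that is smooth away from the origin (Theorem~\ref{thm:static}).
\item A gap between two shells on which a Lyapunov function decreases can be filled by smooth feedback at every rate if and only if some causal controller can cross it. If all gaps can be crossed and ISS holds locally, smooth feedback gives almost ISS with an explicit gain (Theorem~\ref{thm:gaps}).
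\end{itemize}
The passage from almost all states to all states rests on a count. If the control loses from one state, the disturbance can hold a whole neighborhood of the losing set by choosing one of $N$ values every $h$ units of time. The numbers $N$ and $h$ do not depend on the feedback. No feedback can then drain this neighborhood at a rate above $h^{-1}\ln N$.

The closest earlier results are the following. Exact convex formulations are known when there is only one player \cite{Vinter,HK}. With disturbances, densities have been used as sufficient conditions \cite{Angeli,PR,ZDMS}. Rifford \cite{Rifford} constructs smooth almost globally stabilizing feedback for asymptotically controllable systems without drift or disturbance. Angeli and Praly \cite{AP} prove that almost global stability of gradient-like systems with exponentially unstable equilibria survives small inputs. Almost global attractivity without inputs is characterized in \cite{LW}. We know of no earlier necessary and sufficient density condition for robust reachability or for input-to-state stabilizability.

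Several tools in the proofs are borrowed. Ordered families of patches come from \cite{AB}, and the blending of controllers by adding densities from \cite{RC}. Steps~3 and~4 of the proof of Theorem~\ref{thm:main} are a version of the classical alternative for differential games, obtained by extremal aiming \cite{KS,Cardaliaguet}. Comparing volume growth with a number of input signals is standard in the theory of invariance entropy \cite{CK}; here it is applied to the disturbance.

\section{Preliminaries and notation}

The classes $\cK_\infty$ and $\mathcal{KL}$ have their usual meaning, and smooth means $\mathcal C^\infty$. Signals are measurable, and $|\cdot|_\infty$ is their essential supremum norm. Lebesgue measure is denoted by $\vol$. For a bounded open set $\bO\subset\R^n$ and $\eta>0$ we write
\[
\bO_\eta=\{x:\dist(x,\R^n\setminus\bO)\geq\eta\}.
\]
Gradients and divergences are taken in $x$ with the inputs held fixed.

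Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u,d)=a(x,d)+G(x,d)u,\qquad x\in\R^n,\ u\in\mathbb U,\ d\in\R^p,
\end{equation}
where $\mathbb U\subset\R^m$ is closed and convex. The following is assumed throughout.

\begin{assum}\label{as:structure}
The maps $a$ and $G$ are of class $\mathcal C^1$. Either $G$ does not depend on $d$, or both $a$ and $G$ are affine in $d$.
\end{assum}

For nonempty compact convex sets $\bU,\bD$ and all $x,v\in\R^n$ it follows that
\begin{equation}\label{eq:minimax}
\max_{u\in\bU}\min_{d\in\bD}\langle v,f(x,u,d)\rangle=\min_{d\in\bD}\max_{u\in\bU}\langle v,f(x,u,d)\rangle .
\end{equation}
This is immediate in the first case and is the minimax theorem in the second.

A \emph{causal controller} is a map from disturbance signals to control signals such that disturbances which agree almost everywhere on $[0,t]$ produce controls which agree almost everywhere on $[0,t]$. The map may depend on the initial state. Every well-posed dynamic, sampled or hybrid feedback defines a causal controller.

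\begin{defn}
A \emph{steering problem} $(\bO,\bT,\bU,\bD)$ consists of bounded open sets $\bT\subset\bO\subset\R^n$ and nonempty compact convex sets $\bU\subset\mathbb U$, $\bD\subset\R^p$. Its \emph{winning set} $\bW$ consists of the initial states for which there are $\tau,\varepsilon>0$ and a $\bU$-valued causal controller such that, for every $\bD$-valued disturbance, the solution reaches $\bT_\varepsilon$ by time $\tau$ and stays in $\bO_\varepsilon$ until it does so.
\end{defn}

For $\rho\in\mathcal C^1(\R^n,\R)$ and $\mu\in\mathcal C^1(\R^n,\R^m)$ put
\[
J_d=\rho\,a(\cdot,d)+G(\cdot,d)\mu,\qquad
\cL_d(\rho,\mu)=\dv J_d-\eta|\nabla\rho|-\lambda\rho .
\]
Where $\rho>0$ we have $J_d=\rho f(\cdot,k,d)$ with $k=\mu/\rho$.

\begin{defn}
Let $0<\eta\leq1$ and $\lambda>0$. The pair $(\rho,\mu)$ is an \emph{$(\eta,\lambda)$-certificate} for a steering problem if $\rho\geq0$, $\mu(x)\in\rho(x)\bU$ for all $x$, $\supp\rho\subset\bO_\eta$, and
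\begin{equation}\label{eq:cert}
\cL_d(\rho,\mu)(x)\geq0\qquad\forall x\notin\bT_\eta,\ d\in\bD .
\end{equation}
\end{defn}

The operator $\cL_d$ is positively homogeneous and superadditive, so the $(\eta,\lambda)$-certificates form a convex cone. The gradient term allows for an extra additive disturbance $e$ with $|e|\leq\eta$, because $\dv(\rho e)=\langle e,\nabla\rho\rangle$.

We attach some constants to a steering problem. Choose $M,L\geq1$ such that, on $\{x:\dist(x,\bO)\leq1\}\times\bU\times\bD$, we have $|f|\leq M-1$ and $f$ is $L$-Lipschitz in $x$. Choose a finite set $\bD'\subset\bD$ such that every $d\in\bD$ has some $d'\in\bD'$ with $|f(\cdot,\cdot,d)-f(\cdot,\cdot,d')|\leq\eta/8$ on $\bO\times\bU$. Put
\begin{equation}\label{eq:const}
N=3^n\,\#\bD',\quad \delta=\frac{\eta}{16L},\quad h=\frac{\eta\delta}{4M^2},\quad \lambda_*(\eta)=\frac{\ln(2N)}{h}.
\end{equation}
One can take $\#\bD'=O(\eta^{-p})$, so that $\lambda_*(\eta)=O(\eta^{-2}\ln(1/\eta))$ as $\eta\to0$.

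Finally we recall Liouville's formula. Let $\varphi_t$ be the flow of a field $X(t,x)$ that is measurable in $t$ and $\mathcal C^1$ in $x$, with $X$ and $\partial_xX$ locally bounded. Then $\rho(\varphi_t)\det D\varphi_t$ has time derivative $\dv(\rho X)(t,\varphi_t)\det D\varphi_t$. Suppose that $\dv(\rho X)\geq\lambda\rho\geq0$ on a Borel set $\Omega$, and let $\mathbf Y_t$ be the set of states whose solution exists and stays in $\Omega$ during $[0,t]$. A change of variables gives, for every Borel function $g\geq0$,
\begin{equation}\label{eq:liouville}
\int_{\mathbf Y_t}g(\varphi_t(x))\rho(x)\,dx\leq e^{-\lambda t}\int_\Omega g\rho .
\end{equation}

\section{Main Results}

\begin{thm}\label{thm:main}
For a steering problem and a compact set $\bK\subset\bO$ the following are equivalent.
\begin{enumerate}[(i)]
\item $\bK\subset\bW$.
\item There is $\eta$ such that, for every $\lambda>0$, there is a smooth $(\eta,\lambda)$-certificate with $\rho>0$ on $\bK$.
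\item For some $\eta$ there is an $(\eta,\lambda_*(\eta))$-certificate with $\rho>0$ on $\bK$.
\end{enumerate}
The set $\bW$ is open. If (i) holds, then a single state-based switching law with finitely many switches steers all of $\bK$ to $\bT$ within $\bO$ in bounded time.
\end{thm}
{\bf Proof.}
A \emph{chain} is a finite list of open balls $\bB_i=\{|x-z_i|<R_i\}$ with $\cl\bB_i\subset\bO$, together with controls $u_i\in\bU$, such that
\begin{equation}\label{eq:chain}
\langle x-z_i,f(x,u_i,d)\rangle<0\quad\forall d\in\bD,\ x\in\cl\bB_i\setminus(\bT\cup\bB_1\cup\dots\cup\bB_{i-1}).
\end{equation}
Let $\bP$ be the union of all balls of all chains, and let $\bS=\R^n\setminus\bP$. A ball with closure in $\bT$ is a chain, so $\bT\subset\bP\subset\bO$. The concatenation of two chains is a chain, so every compact subset of the open set $\bP$ is covered by one chain.

\emph{Step 1: $\bP\subset\bW$.}
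Fix a chain. For $\theta>0$ put $\bF_i=\bT_\theta\cup\bigcup_{l<i}(\bB_l)_\theta$. If $\theta$ is small, then for all $i$ we have $\cl\bB_i\subset\bO_\theta$ and
\begin{equation}\label{eq:uniform}
\langle x-z_i,f(x,u_i,d)\rangle\leq-\theta\qquad\forall d\in\bD,\ x\in\cl\bB_i\setminus\bF_i .
\end{equation}
Indeed, a limit of counterexamples as $\theta\to0$ would violate \eqref{eq:chain}.

The switching law starts in the least mode $i$ with $x\in\bB_i$. In mode $i$ it applies $u_i$ until $x\in\bF_i$. It then stops if $x\in\bT_\theta$, and otherwise passes to the least mode $l<i$ with $x\in(\bB_l)_\theta$. By \eqref{eq:uniform}, mode $i$ keeps the state in $\bB_i$ and lasts at most $R_i^2/(2\theta)$. So every ball of the chain lies in $\bW$.

\emph{Step 2: a chain gives certificates.}
Choose $0<\eta\leq\min\{\theta,1\}$ with $\eta R_i\leq\theta/2$ for all $i$, and let $\lambda>0$ be arbitrary. Put $g_i=R_i^2-|x-z_i|^2$. Let $\rho_i=\exp(-\nu/g_i)$ on $\bB_i$ and $\rho_i=0$ elsewhere. On $\bB_i\setminus\bF_i$, with $f=f(x,u_i,d)$, we have
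\begin{align*}
\cL_d(\rho_i,\rho_iu_i)&=\rho_i\Big[\frac{2\nu}{g_i^2}\big(-\langle x-z_i,f\rangle-\eta|x-z_i|\big)+\dv f-\lambda\Big]\\
&\geq\rho_i\big[\nu\theta R_i^{-4}+\dv f-\lambda\big]\geq\rho_i
\end{align*}
if $\nu$ is large enough. Outside $\bB_i$ both $\cL_d(\rho_i,\rho_iu_i)$ and $\rho_i$ vanish. On $(\bB_l)_\theta$ the function $\rho_l$ has a positive lower bound. Hence there is $C>0$ such that
\[
\cL_d(\rho_i,\rho_iu_i)\geq\rho_i-C\sum_{l<i}\rho_l\qquad\text{outside }\bT_\theta
\]
for all $i$ and all $d\in\bD$. The weights $\omega_i=(1+C)^{-i}$ satisfy $C\sum_{i>l}\omega_i\leq\omega_l$. By superadditivity and the convexity of $\bU$, the pair
\[
\rho=\sum_i\omega_i\rho_i,\qquad\mu=\sum_i\omega_i\rho_iu_i
\]
is a smooth $(\eta,\lambda)$-certificate. Its density is positive on every ball of the chain.

\emph{Step 3: normals to $\bS$.}
Let $y$ be a point of $\bS$ nearest to some $x\in\R^n$, and suppose that $y\in\bO$. We claim that
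\begin{equation}\label{eq:normal}
\exists d\in\bD\ \ \forall u\in\bU:\qquad\langle x-y,f(y,u,d)\rangle\leq0 .
\end{equation}
Otherwise $x\neq y$, and by \eqref{eq:minimax} some $u\in\bU$ makes this product positive for all $d$. Put $z=y+R(x-y)/|x-y|$. For small $R>0$ the closed ball with center $z$ and radius $R$ lies in $\bO$ and meets $\bS$ only at $y$. There is an open neighborhood $\mathbf E$ of $y$ such that $\langle\xi-z,f(\xi,u,d)\rangle<0$ for all $\xi\in\mathbf E$ and $d\in\bD$.

The compact set $\{|\xi-z|\leq R\}\setminus\mathbf E$ is covered by a chain. The same chain covers $\{|\xi-z|\leq R'\}\setminus\mathbf E$ if $R'>R$ is close enough to $R$. Appending the ball $\{|\xi-z|<R'\}$ with the control $u$ gives a chain that covers $y$. This contradicts $y\in\bS$.

\emph{Step 4: $\bW\subset\bP$.}
Suppose that $x_0\in\bW\cap\bS$. Take a controller and numbers $\tau$ and $\varepsilon\leq1$ as in the definition of $\bW$. Fix $0<\Delta\leq1/M$ and define a disturbance successively on the intervals $[j\Delta,(j+1)\Delta)$. By causality, $x_j=x(j\Delta)$ is determined by the earlier choices. Put $s_j=\dist(x_j,\bS)$.

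As long as $x_j\in\bO_\varepsilon$ and $s_j<\varepsilon$, a point $y\in\bS$ nearest to $x_j$ lies in $\bO$, and we use the value $d$ given by \eqref{eq:normal}. If this condition fails, we continue arbitrarily. On an interval of the first kind, $\langle x_j-y,\dot x\rangle\leq Ls_j(s_j+M\Delta)$, and therefore
\[
\dist(x(t),\bS)^2\leq|x(t)-y|^2\leq(1+2L\Delta)s_j^2+(2LM+M^2)\Delta^2 .
\]
Since $s_0=0$, this gives $\dist(x(t),\bS)^2\leq C\Delta$ on such intervals up to time $\tau$, with $C$ independent of $\Delta$. Choose $\Delta$ with $C\Delta<\varepsilon^2$. The solution stays in $\bO_\varepsilon$ until it reaches $\bT_\varepsilon$, so by induction all intervals up to that moment are of the first kind. Thus a point of $\bT_\varepsilon$ is at distance less than $\varepsilon$ from $\bS$. This is impossible, since $\bS\cap\bT=\emptyset$.

We have shown that $\bW=\bP$. Steps~1 and~2 now give (i)$\Rightarrow$(ii) and the last two assertions of the theorem. The implication (ii)$\Rightarrow$(iii) is trivial. It remains to prove (iii)$\Rightarrow$(i).

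\emph{Step 5: finitely many disturbances hold a neighborhood of $\bS$.}
Fix $0<\eta\leq1$ and the constants \eqref{eq:const}, and put $\bA=\{x:\dist(x,\bS)\leq\delta\}$. A maximal $1$-separated subset of the unit sphere has at most $3^n$ points. Multiplying them by $\eta$ gives vectors $e$ such that every $v\in\R^n$ satisfies $\langle v,e\rangle\leq-\eta|v|/2$ for one of them. Combined with the points of $\bD'$, they give at most $N$ pairs $(d',e)$.

We claim that for each $x\in\bA\cap\bO_\eta$ one of these pairs has the following property. For every $\bU$-valued control, the solution of $\dot\xi=f(\xi,u,d')+e$, $\xi(0)=x$, satisfies
\begin{equation}\label{eq:hold}
\xi(h)\in\bA,\qquad \xi(t)\in\bO\setminus\bT_\eta\ \text{ and }\ \dist(\xi(t),\bS)\leq2\delta\quad\forall t\in[0,h].
\end{equation}
The statements about $\xi(t)$ hold for every pair, because $|\xi(t)-x|\leq Mh\leq\delta/4$ and $2\delta<\eta$. Let $y\in\bS$ be nearest to $x$ and put $s=|x-y|\leq\delta$. Then $y\in\bO$. Take $d$ from \eqref{eq:normal}, let $d'\in\bD'$ approximate it, and choose $e$ for $v=x-y$. Then
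\[
\langle x-y,\dot\xi\rangle\leq s\Big(\frac\eta8+2L\delta-\frac\eta2\Big)=-\frac{\eta s}4,
\]
and hence
\[
|\xi(h)-y|^2\leq s^2-\frac{\eta sh}2+M^2h^2=s^2-\frac{\eta h}{2}\Big(s-\frac\delta2\Big).
\]
If $s\geq\delta/2$, this is at most $\delta^2$. If $s<\delta/2$, then $|\xi(h)-y|\leq s+\delta/4<\delta$. This proves \eqref{eq:hold}.

\emph{Step 6: the volume count.}
We prove slightly more than is needed here. Let $\lambda=\lambda_*(\eta)$ and $b\geq0$. Suppose that $(\rho,\mu)$ has all the properties of a certificate, except that \eqref{eq:cert} is weakened to $\cL_d(\rho,\mu)\geq-b$. We show that
\begin{equation}\label{eq:count}
\int_{\bA}\rho\leq\frac{2Nb\vol\bO}{\lambda}.
\end{equation}
Fix $u_0\in\bU$ and $\varepsilon>0$. The feedback $k=(\mu+\varepsilon u_0)/(\rho+\varepsilon)$ is $\mathcal C^1$ and takes values in $\bU$. For a pair $(d',e)$ of Step~5, let $\varphi_t$ be the flow of $X=f(\cdot,k,d')+e$. Since $(\rho+\varepsilon)X=J_{d'}+\varepsilon f(\cdot,u_0,d')+(\rho+\varepsilon)e$, we have
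\[
\dv\big((\rho+\varepsilon)X\big)\geq\lambda(\rho+\varepsilon)-b-C\varepsilon\qquad\text{on }\bO\setminus\bT_\eta,
\]
with $C\geq0$ independent of $\varepsilon$. Let $\bZ$ be the compact set of those $x\in\bA\cap\bO_\eta$ for which $\varphi_h(x)\in\bA$. By Liouville's formula, $I(t)=\int_{\varphi_t(\bZ)}(\rho+\varepsilon)$ satisfies $\dot I\geq\lambda I-(b+C\varepsilon)\vol\bO$ on $[0,h]$. Therefore
\[
\int_{\bZ}\rho\leq e^{-\lambda h}\int_{\bA\cap\bO}(\rho+\varepsilon)+\frac{(b+C\varepsilon)\vol\bO}{\lambda}.
\]
By \eqref{eq:hold}, the sets $\bZ$ of the at most $N$ pairs cover $\bA\cap\supp\rho$. Add these inequalities, let $\varepsilon\to0$, and use $Ne^{-\lambda h}=1/2$. This gives \eqref{eq:count}.

For a certificate we have $b=0$. Then $\rho$ vanishes on the interior of $\bA$, which contains $\bS$. So $\{\rho>0\}\subset\bP=\bW$.\hfill$\blacksquare$

\begin{rem}
A positive rate is not enough in (iii). Take $\dot x=x+d$, $|d|\leq1$, with $\bO=(-4,4)$ and $\bT=\{1<|x|<4\}$. Any smooth $\rho\geq0$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$ gives a $(\frac12,1)$-certificate. Yet $0\notin\bW$.
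\end{rem}

We turn to global stabilization. For the rest of this section let $0\in\mathbb U$ and $a(0,0)=0$.

\begin{defn}
System \eqref{eq:sys} is \emph{input-to-state stabilizable} if there are $\beta\in\mathcal{KL}$, $\gamma\in\cK_\infty$, a nondecreasing function $\sigma$ and, for each $x(0)$, a causal controller such that for every bounded $d$
\begin{equation}\label{eq:iss}
|x(t)|\leq\beta(|x(0)|,t)+\gamma(|d|_\infty)\quad\forall t\geq0
\end{equation}
and $|u|_\infty\leq\sigma(|x(0)|+|d|_\infty)$.
\end{defn}

As in \cite{SW}, we measure robustness by the size of the state-dependent disturbances that can be tolerated.

\begin{defn}
A \emph{margin} is a function $\chi\in\cK_\infty$ of class $\mathcal C^1$ on $[0,\infty)$. It is \emph{achievable} if for the system
\begin{equation}\label{eq:margin}
\dot x=f(x,u,\chi(|x|)w),\qquad|w|\leq1,
\end{equation}
there are $\beta\in\mathcal{KL}$, a nondecreasing $\sigma$ and, for each $x(0)$, a causal controller such that $|x(t)|\leq\beta(|x(0)|,t)$ and $|u|_\infty\leq\sigma(|x(0)|)$ for every signal $w$.
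\end{defn}

\begin{thm}\label{thm:iss}
A margin $\chi$ is achievable if and only if the following condition holds.
\begin{itemize}
\item[$(\mathrm D_\chi)$] There are $\alpha\in\cK_\infty$, a nondecreasing $\sigma$ and, for each $r>0$, a number $\eta>0$ such that for every $\lambda>0$ there is a smooth pair $(\rho,\mu)$ with $\rho\geq0$, $\mu\in\rho\,\mathbb U$, $|\mu|\leq\sigma(r)\rho$,
\[
\{|x|\leq8r\}\subset\{\rho>0\}\subset\{|x|\leq\alpha(r)\},
\]
and
\begin{equation}\label{eq:dpi}
|x|\geq\max\{r,\chi^{-1}(|d|)\}\quad\Rightarrow\quad\dv J_d\geq\eta|\nabla\rho|+\lambda\rho .
\end{equation}
\end{itemize}
System \eqref{eq:sys} is input-to-state stabilizable if and only if $(\mathrm D_\chi)$ holds for some margin $\chi$.
\end{thm}
{\bf Proof.}
For a given $r$, replace $\chi(|x|)$ in \eqref{eq:margin} by a $\mathcal C^1$ function that agrees with it for $|x|\geq r/2$. The modified system satisfies Assumption~\ref{as:structure}. At a point with $|x|\geq r$ and $d=\chi(|x|)w$, the divergence of the flux with $w$ fixed differs from $\dv J_d$ by at most $C\rho$. The constant $C$ depends on bounds for $|x|$ and $|\mu|/\rho$, but not on $\lambda$. So, after a change of $\lambda$ by $C$, \eqref{eq:dpi} can be exchanged for the corresponding inequality for the modified system.

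\emph{Achievability implies $(\mathrm D_\chi)$.}
Put $\alpha(r)=\beta(8r,0)+9r$, $\bO=\{|x|<\alpha(r)\}$, $\bT=\{|x|<r\}$ and $\bU=\mathbb U\cap\{|u|\leq\sigma(8r)\}$. The given controllers steer $\{|x|\leq8r\}$ to $\{|x|\leq r/2\}$ in bounded time, within a compact subset of $\bO$. Apply (i)$\Rightarrow$(ii) of Theorem~\ref{thm:main} to the modified system.

\emph{$(\mathrm D_\chi)$ implies achievability.}
We may assume that $\eta\leq\min\{r,1\}$. The pairs in $(\mathrm D_\chi)$ are certificates of arbitrarily high rate for the modified system with
\begin{equation}\label{eq:annulus}
\bO=\{|x|<\alpha(r)+r\},\quad\bT=\{|x|<2r\},\quad\bU=\mathbb U\cap\{|u|\leq\sigma(r)\}.
\end{equation}
By Theorem~\ref{thm:main}, a switching law steers \eqref{eq:margin} from $\{|x|\leq8r\}$ to $\{|x|\leq2r\}$ within $\bO$ in bounded time. Apply these laws in turn for $r=2^j,2^{j-1},\dots$, starting with the least integer $j$ such that $|x(0)|\leq2^{j+3}$. At the origin use $u=0$. This gives uniform global stability and uniform global attractivity, and hence a $\mathcal{KL}$ bound.

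\emph{Stabilizability implies $(\mathrm D_\chi)$ for some $\chi$.}
Again put $\alpha(r)=\beta(8r,0)+9r$, $\bO=\{|x|<\alpha(r)\}$ and $\bT=\{|x|<r\}$. Every $\cK_\infty$ function dominates a margin, so we can choose $\chi$ with $\gamma(\chi(\alpha(r)))\leq r/2$ for all $r$. Let
\[
\bD=\{|d|\leq\chi(\alpha(r))\},\qquad\bU=\mathbb U\cap\{|u|\leq\sigma(8r+\chi(\alpha(r)))\}.
\]
By \eqref{eq:iss}, the ball $\{|x|\leq8r\}$ lies in the winning set of this problem for \eqref{eq:sys}. The certificates of Theorem~\ref{thm:main} vanish outside $\bO$, so they satisfy \eqref{eq:dpi}.

\emph{$(\mathrm D_\chi)$ implies stabilizability.}
For $j\in\mathbb Z$ take $r=2^{j-2}$, $\alpha_j=\alpha(r)+r>2^{j+1}$ and $\chi_j=\min\{\chi(r),r\}$. Apply Theorem~\ref{thm:main} to \eqref{eq:sys} with the sets \eqref{eq:annulus} and $\bD=\{|d|\leq\chi_j\}$. We obtain a switching law $\mathcal S_j$ and a time $\tau_j$. If $|d|_\infty\leq\chi_j$, then $\mathcal S_j$ steers $\{|x|\leq2^{j+1}\}$ into $\{|x|<2^{j-1}\}$ in time less than $\tau_j$, keeping $|x|<\alpha_j$.

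Since $a$ is $\mathcal C^1$ and $a(0,0)=0$, there are times $t_j>0$, nonincreasing in $j$, with the following property. If $|x(0)|\leq2^j$, $u=0$ and $|d|_\infty\leq\chi_j$, then $|x|<2^{j+1}$ on $[0,t_j]$.

A \emph{cycle of level $j$} starts with $|x|\leq2^j$, waits with $u=0$ for the time $t_j$, and then runs $\mathcal S_j$. It is aborted if $|x|$ reaches $2^{j+1}$ during the wait, if $|x|$ reaches $\alpha_j$ afterwards, or if $\mathcal S_j$ has run for the time $\tau_j$. A completed cycle is followed by one of level $j-1$. An aborted cycle is followed by one of the least level $j'$ with $2^{j'}\geq\alpha_j$; note that $j'>j$. If $x(0)\neq0$, we start at the least level with $|x(0)|\leq2^j$.

An abort at level $j$ implies $|d|_\infty>\chi_j$. Hence $2^{j'}<2\alpha_j\leq\gamma_1(|d|_\infty)$ for a fixed $\gamma_1\in\cK_\infty$. So for bounded $d$ the levels are bounded above. Only finitely many aborts can then occur in a row, and the durations of the completed cycles have a positive lower bound. Thus the solution is defined for all $t\geq0$.

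Up to the first abort the level drops by one per cycle, and a cycle lasts at most $t_j+\tau_j$. This gives a $\mathcal{KL}$ bound. After the first abort all levels satisfy $2^j\leq\gamma_1(|d|_\infty)$, so $|x|\leq\alpha_j$ is bounded by a $\cK_\infty$ function of $|d|_\infty$. This proves \eqref{eq:iss}. The bound on the control follows from $|u|\leq\sigma(2^{j-2})$ at level $j$.

If $x(0)=0$, use $u=0$ until either $|x(t)|=1$, or $t$ is an integer and $x(t)\neq0$. Up to that moment $|x|\leq C|d|_\infty$ by Gronwall's inequality. Then start the cycles. This only enlarges $\gamma$ and $\sigma$.\hfill$\blacksquare$

For each $r$ and $\eta$ the proof uses only one rate, which can be computed from \eqref{eq:const} and the constant $C$. Adding the certificates of all annuli gives a single static feedback.

\begin{thm}\label{thm:static}
Let $\chi$ be achievable and let $\lambda>0$. There are a smooth feedback $k:\R^n\setminus\{0\}\to\mathbb U$, bounded on bounded sets, and a smooth density $\rho>0$ on $\R^n\setminus\{0\}$, integrable outside every neighborhood of the origin, such that for $x\neq0$
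\begin{equation}\label{eq:globaldpi}
|x|\geq\chi^{-1}(|d|)\quad\Rightarrow\quad\dv\big(\rho f(\cdot,k,d)\big)\geq\lambda\rho .
\end{equation}
If $R>0$ and $|d|_\infty\leq\chi(R)$, then the set $\bZ_t$ of initial states whose closed-loop solution has not met $\{|x|\leq R\}$ by time $t$ satisfies
\begin{equation}\label{eq:tail}
\int_{\bZ_t}\rho\leq e^{-\lambda t}\int_{|x|>R}\rho .
\end{equation}
In particular, $\inf_t|x(t)|\leq\chi^{-1}(|d|_\infty)$ for every bounded $d$ and almost every $x(0)$.
\end{thm}
{\bf Proof.}
For $j\in\mathbb Z$ take the pair of $(\mathrm D_\chi)$ with $r=2^j$ and rate $\lambda+1$. Multiply it by a smooth cutoff that vanishes for $|x|\leq2^{j-1}$ and equals $1$ for $|x|\geq2^j$. Call the result $(\rho_j,\mu_j)$, and put
\[
q_j(x,d)=\dv\big(\rho_ja(\cdot,d)+G(\cdot,d)\mu_j\big)-\lambda\rho_j,\qquad|d|\leq\chi(|x|).
\]
Then $q_j\geq\rho_j$ for $|x|\geq2^j$, and $q_j=0$ for $|x|\leq2^{j-1}$. On the closed annulus between these sets $\rho_{j-1}$ is positive, so there $q_j\geq-C_j\rho_{j-1}\geq-C_jq_{j-1}$ for some $C_j>0$.

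Choose weights $\omega_j>0$ with $\omega_{j-1}\geq C_j\omega_j$ for all $j$. They can be made to decrease as fast as we like when $j\to+\infty$. Put
\[
\rho=\sum_j\omega_j\rho_j,\qquad k=\frac1\rho\sum_j\omega_j\mu_j .
\]
The sums are locally finite on $\R^n\setminus\{0\}$, because $\supp\rho_j\subset\{2^{j-1}\leq|x|\leq\alpha(2^j)\}$. Also $\rho>0$, $k(x)\in\mathbb U$ and $|k(x)|\leq\sigma(2|x|)$. On each annulus only $\omega_jq_j$ can be negative, and $\omega_{j-1}q_{j-1}$ compensates it. This proves \eqref{eq:globaldpi}.

Let $g(x)=\max\{|f(x,k(x),d)|:|d|\leq\chi(|x|)\}$. If the weights decrease fast enough, then $(1+g)\rho$ is integrable on $\Omega=\{|x|>R\}$ for every $R>0$. Integrating \eqref{eq:liouville} over $t$ shows that almost every solution has finite length until it leaves $\Omega$. So the solutions that blow up before leaving $\Omega$ start in a null set. Now \eqref{eq:tail} follows from \eqref{eq:liouville} with the constant $1$ in place of $g$.\hfill$\blacksquare$

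\begin{rem}
Consider the nonholonomic integrator
\[
\dot x_1=u_1+d_1,\quad\dot x_2=u_2+d_2,\quad\dot x_3=x_1u_2-x_2u_1+d_3,\qquad u\in\R^2 .
\]
For $d=0$, a control of unit norm steers any state with $|x|\leq8r$ to the origin in time at most $\ell=C(r+\sqrt r)$, within $\{|x|\leq\ell\}$. Put $\alpha(r)=\ell+r$ and run this control $v$ times faster. A disturbance bounded by $\chi(\alpha(r))$ causes an error of order $(1+\ell)\ell\chi(\alpha(r))/v$. This is below $r/2$ for a speed $v$ that stays bounded as $r\to0$. By Theorems~\ref{thm:main} and~\ref{thm:iss}, every margin is achievable, and Theorem~\ref{thm:static} applies. However, no continuous static feedback makes the origin asymptotically stable \cite{Brockett}. So the weak conclusion of Theorem~\ref{thm:static} cannot in general be replaced by almost ISS under a continuous feedback.
\end{rem}

\begin{defn}\cite{Angeli}
A closed-loop system is \emph{almost ISS} if its origin is locally asymptotically stable for $d=0$ and there is $\gamma\in\cK_\infty$ such that $\limsup_{t\to\infty}|x(t)|\leq\gamma(|d|_\infty)$ for every bounded $d$ and almost every $x(0)$.
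\end{defn}

To obtain this property we assume that a given feedback works near the origin and on some shells. This is the kind of information that a small-gain condition on disjoint intervals provides \cite{FSD}.

\begin{assum}\label{as:shells}
There are a locally Lipschitz, positive definite and proper function $V$, a smooth feedback $k_0:\R^n\to\mathbb U$, unbounded sequences $0<c_0<c_1<\dots$ and $0<\bar d_0\leq\bar d_1\leq\dots$, and numbers $\varepsilon_j>0$ such that
\begin{itemize}
\item $\langle\nabla V(x),f(x,k_0(x),d)\rangle\leq-\varepsilon_j$ for all $|d|\leq\bar d_j$ and almost all $x$ in the shell $|V(x)-c_j|<\varepsilon_j$;
\item with $u=k_0(x)$, estimate \eqref{eq:iss} holds with a gain $\gamma_0$ whenever $V(x(0))\leq c_0$ and $|d|_\infty\leq\bar d_0$.
\end{itemize}
\end{assum}

We may assume that the shells are disjoint and that $\varepsilon_j<c_j$. By continuity the first inequality extends to Clarke's generalized gradient, so $\dot V\leq-\varepsilon_j$ along these solutions in the shell. The $j$th \emph{gap} is $\Omega_j=\{c_j\leq V\leq c_{j+1}\}$. Fix any compact convex set $\bU_j\subset\mathbb U$ that contains the values of $k_0$ on $\{V\leq c_{j+1}\}$. A smooth feedback $k:\R^n\to\mathbb U$ is an \emph{$\eta$-modification} of $k_0$ in $\Omega_j$ if $k(\Omega_j)\subset\bU_j$ and $k=k_0$ outside $\{c_j+\eta<V<c_{j+1}-\eta\}$.

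\begin{thm}\label{thm:gaps}
Under Assumption~\ref{as:shells} the following are equivalent for each $j$.
\begin{enumerate}[(i)]
\item The steering problem $\bO=\{V<c_{j+1}\}$, $\bT=\{V<c_j\}$, $\bU=\bU_j$, $\bD=\{|d|\leq\bar d_j\}$ has $\bW=\bO$.
\item There is $\eta>0$ such that for every $\lambda>0$ there are an $\eta$-modification $k$ and a smooth $\rho$, positive on $\Omega_j$, with
\[
\dv\big(\rho f(\cdot,k,d)\big)\geq\eta|\nabla\rho|+\lambda\rho\qquad\text{on }\Omega_j,\quad|d|\leq\bar d_j .
\]
\item There is $\eta>0$ such that for every $\lambda>0$ there are an $\eta$-modification $k$ and a constant $C$ with the following property. For all $t\geq0$ and all signals with $|d|_\infty\leq\bar d_j$, $|e|_\infty\leq\eta$, the states whose solution of $\dot x=f(x,k(x),d)+e$ stays in $\Omega_j$ during $[0,t]$ have volume at most $C\exp(-\lambda t)$.
\end{enumerate}
If they hold for all $j$, then a smooth feedback $k:\R^n\to\mathbb U$, equal to $k_0$ on $\{V\leq c_0\}$, makes \eqref{eq:sys} almost ISS. More precisely, for every bounded $d$ and almost every $x(0)$,
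\begin{equation}\label{eq:gain}
\begin{aligned}
|d|_\infty\leq\bar d_j\quad&\Rightarrow\quad\limsup_{t\to\infty}V(x(t))\leq c_j,\\
|d|_\infty\leq\bar d_0\quad&\Rightarrow\quad\limsup_{t\to\infty}|x(t)|\leq\gamma_0(|d|_\infty).
\end{aligned}
\end{equation}
\end{thm}
{\bf Proof.}
\emph{(i)$\Rightarrow$(ii).}
By Theorem~\ref{thm:main}, a switching law steers $\{V\leq c_{j+1}-\varepsilon_{j+1}/2\}$ to $\bT$. The balls of its chain lie in $\{V\leq c'\}$ for some $c'<c_{j+1}$. Let $\zeta:\R^n\to[0,1]$ be smooth, equal to $1$ on $\{c_j+\varepsilon_j/2\leq V\leq c'\}$, and supported in $\{c_j<V<c_{j+1}\}$. The substitution
\[
u=(1-\zeta(x))k_0(x)+\zeta(x)v,\qquad v\in\bU_j,
\]
gives a system with control $v$ that satisfies Assumption~\ref{as:structure}.

From any point of $\Omega_j$, use $v=k_0(x)$ until $V\leq c_{j+1}-\varepsilon_{j+1}/2$. Then use the switching law until $V\leq c_j+\varepsilon_j/2$. Then use $v=k_0(x)$ until $V\leq c_j-\varepsilon_j/2$. Each phase has bounded duration. So $\Omega_j$ is winning for the new system, with target $\bT$ and domain $\{V<c_{j+1}+\varepsilon_{j+1}\}$. Theorem~\ref{thm:main} gives smooth certificates of every rate with $\rho>0$ on $\Omega_j$. Put $k=(1-\zeta)k_0+\zeta\mu/\rho$. Since $\zeta$ does not depend on $\lambda$, (ii) holds after decreasing $\eta$.

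\emph{(ii)$\Rightarrow$(iii).}
Apply \eqref{eq:liouville} with $g=1$ on the compact set $\Omega_j$.

\emph{(iii)$\Rightarrow$(i).}
Let $\bS=\R^n\setminus\bW$ and suppose that $x_0\in\bS\cap\bO$. The feedback $k_0$ wins from $\{V<c_j+\varepsilon_j\}$, so $V\geq c_j+\varepsilon_j$ on $\bS$. Let (iii) hold with a number $\eta_0\leq\varepsilon_{j+1}$. Choose $c'$ with $\max\{V(x_0),c_{j+1}-\eta_0\}<c'<c_{j+1}$, and put $\mathbf Q=\{V\leq c'\}$. Take $\eta\leq\min\{\eta_0,1\}$ so small that $\{|x-x_0|\leq\eta\}\subset\mathbf Q\subset\bO_\eta$, that $V>c_j$ within distance $\eta$ of $\bS$, and that $\eta|\nabla V|\leq\varepsilon_{j+1}/2$ almost everywhere in $\bO$.

Let $k$ be the $\eta_0$-modification given by (iii) for $\lambda=\lambda_*(\eta)$. It equals $k_0$ near $\{V=c'\}$, so $\mathbf Q$ is forward invariant for $|d|\leq\bar d_j$, $|e|\leq\eta$. Apply \eqref{eq:hold} $l$ times. For each initial state with $|x-x_0|\leq\delta$, one of at most $N^l$ piecewise constant signals $(d,e)$ keeps the solution within $2\delta$ of $\bS$, and hence in $\Omega_j$, during $[0,lh]$. Therefore
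\[
\vol\{|x-x_0|\leq\delta\}\leq N^lC\exp(-\lambda lh)=C2^{-l}
\]
for every $l$, which is impossible.

\emph{Almost ISS.}
Use a modification from (iii) in each gap. Together they form a smooth feedback $k$. Let $|d|_\infty\leq\bar d_j$. Every set $\{V\leq c_i\}$ with $i\geq j$ is forward invariant, so all solutions are bounded. A solution that never enters $\{V\leq c_j\}$ stays in one gap $\Omega_i$, $i\geq j$, from some integer time on. By (iii), applied to the shifted input, its state at that time lies in a null set. The flow maps are local diffeomorphisms, so such solutions start in a countable union of null sets. This proves the first line of \eqref{eq:gain}.

The second line and local asymptotic stability follow from the local ISS estimate, since $k=k_0$ on $\{V\leq c_0\}$. As $\bar d_j\to\infty$, the bounds on $|x|$ implied by \eqref{eq:gain} are dominated by a $\cK_\infty$ function of $|d|_\infty$.\hfill$\blacksquare$

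\begin{rem}
It is asked in \cite{FSD} how the gain depends on the overlap between the Lyapunov regions and the density regions. In the setting of Theorem~\ref{thm:gaps}, the bound \eqref{eq:gain} involves only $c_j$, $\bar d_j$ and $\gamma_0$. The widths of the shells play no role.
\end{rem}

\section{Algorithm to find certificates}

For polynomial systems Theorem~\ref{thm:main} leads to a sum-of-squares test of the kind used in \cite{PPR}. The test below certifies robust steering from every state of a ball, and it succeeds whenever such steering is possible.

Let $a$ and $G$ be polynomial, let $\bD$ be a closed ball, and let $\bU=\{u:\langle v_l,u\rangle\leq1,\ l=1,\dots,l_0\}$ be a bounded polytope. Take $0<r_0<r_1<r_2$ and
\[
\bT=\{|x|<r_0\},\qquad\bK=\{|x|\leq r_1\},\qquad\bO=\{|x|<r_2\}.
\]
For $0<\eta\leq\bar\eta=\min\{1,r_0/2,(r_2-r_1)/4\}$ put
\[
\Lambda(\eta)=1+\frac{2N(1+M/\eta)}{\lambda_*(\eta)}\Big(\frac{r_2}{\delta}\Big)^n .
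\]
Consider the following constraints, which are linear in the polynomials $\rho$ and $\mu$:
\begin{equation}\label{eq:sos}
\begin{aligned}
\rho-\langle v_l,\mu\rangle&\geq0&&\text{for }|x|\leq r_2\text{ and all }l,\\
\dv J_d+\langle e,\nabla\rho\rangle-\lambda_*(\eta)\rho+1&\geq0&&\text{for }r_0-\eta\leq|x|\leq r_2,\\
&&&\quad d\in\bD,\ |e|\leq\eta,\\
1-\rho&\geq0&&\text{for }r_2-3\eta\leq|x|\leq r_2,\\
\rho-\Lambda(\eta)&\geq0&&\text{for }|x|\leq r_1+\eta .
\end{aligned}
\end{equation}
Each domain is described by quadratic inequalities $g_i\geq0$. Require each left-hand side to have the form $s_0+\sum_is_ig_i$ with sums of squares $s_i$. For bounded degrees this is a semidefinite program.

\begin{alg}\label{alg}
Let $q=1$.
\begin{enumerate}[{Step} 1.]
\item For $\eta=\bar\eta,\bar\eta/2,\dots,\bar\eta/q$, test the program in which all unknown polynomials have degree at most $2q$.
\item If one of these programs is feasible, stop. Otherwise increase $q$ by one and return to Step~1.
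\end{enumerate}
\end{alg}

\begin{thm}
Algorithm~\ref{alg} stops if and only if $\bK\subset\bW$.
\end{thm}
{\bf Proof.}
Suppose that \eqref{eq:sos} holds. Since $\bU$ is bounded, the first line gives $\rho\geq0$ and $\mu\in\rho\bU$ on $\bO$. Let $\zeta$ be a smooth cutoff that equals $1$ for $|x|\leq r_2-3\eta$, vanishes for $|x|\geq r_2-\eta$, and has $|\nabla\zeta|\leq1/\eta$. With $\lambda=\lambda_*(\eta)$ we have, outside $\bT_\eta$,
\[
\cL_d(\zeta\rho,\zeta\mu)\geq\zeta\cL_d(\rho,\mu)-M\rho|\nabla\zeta|\geq-1-M/\eta .
\]
If some $x\in\bK$ were not in $\bW$, then $\bA$ would contain the ball of radius $\delta$ about $x$. On this ball $\zeta\rho\geq\Lambda(\eta)$, which contradicts \eqref{eq:count}.

Conversely, let $\bK\subset\bW$. Since $\bW$ is open, it contains a ball $\{|x|\leq r_1+\eta_1\}$ with $\eta_1>0$. Let $\eta_0$ be given by Theorem~\ref{thm:main}(ii) for this ball. Choose $\eta=\bar\eta/q\leq\min\{\eta_1,\eta_0/3\}$ and take the $(\eta_0,\lambda_*(\eta))$-certificate. Scale it so that $\rho>\Lambda(\eta)$ on the ball, and add a small positive constant to $\rho$. All inequalities in \eqref{eq:sos} are now strict. They remain strict for polynomials that are $\mathcal C^1$-close to this pair on $\cl\bO$.

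Putinar's theorem \cite{Putinar} states that a polynomial which is positive on $\bigcap_i\{g_i\geq0\}$ has the form $s_0+\sum_is_ig_i$, provided that a constant minus the squared norm of the variables has this form. This proviso holds for products of balls and annuli. So one of the programs is feasible.\hfill$\blacksquare$

\section{Concluding remarks and open problems}

For the systems of Assumption~\ref{as:structure}, the strengthened density propagation inequality is an exact tool for robust design. It is solvable at high rates precisely when some causal controller succeeds from every initial state. Its unknowns are smooth and its constraints are convex, even when no continuous stabilizer exists.

The threshold $\lambda_*(\eta)$ is large, and we make no claim about the numerical efficiency of Algorithm~\ref{alg}. It would be useful to find the smallest valid threshold and to bound the degrees that are needed. A second problem is to decide which input-to-state stabilizable systems admit the shells of Assumption~\ref{as:shells}. Finally, our controllers use the full state. In a network one would like each subsystem to use only its own state. This constraint is not convex in $(\rho,\mu)$, and we do not know an exact density condition for it.

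\end{document}
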